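# Growth Rates of Cold- and Warm-Started Branch and Bound for Predictive Control of Controllable Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid Model Predictive Control (MPC) relies on Branch and Bound (B&B), whose workload can grow quickly with the horizon. We determine how quickly, and whether a warm start can slow the growth. We consider time-invariant systems with bounded constraints, a convex stage cost, and no terminal ingredients. We assume that trajectories can be spliced, as is the case for exactly controllable systems and for stable systems without active state constraints.

For any positive tolerance per stage, the number of leaves needed by the best choice of disjunctions and valid cuts has an exact exponential rate, given by a rate–distortion formula. The formula extends to exact optimality if, for example, the optimal operation is a limit cycle. With a quadratic cost, the rate for exact optimality is positive whenever some optimal stationary operation has a nonconstant output. Shifting the search tree and its dual solutions in time does not lower this rate. In contrast, a warm start that stores only the previous optimal value, and knows a bound on the cost of splicing, is exact and needs subexponentially many subproblems whenever the optimal mode sequences have zero entropy.

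## I. Introduction

A predictive controller for a hybrid system solves one mixed-integer program per sampling period [2]. With $m$ binaries per stage and horizon $T$, it chooses among $2^{mT}$ mode sequences. B&B replaces their enumeration with convex subproblems, and the number of these largely decides which horizons are affordable.

Marcucci and Tedrake [1] showed how to carry a B&B search from one time step to the next, by shifting its frontier and the attached dual solutions. For regulation to an equilibrium of zero cost, they argued that the online combinatorics tend to those of a single stage as $T$ grows. Many hybrid systems, however, never come to rest. A power converter [3] or a thermostat must keep switching to do its job.

This raises three questions. For a given system, how many subproblems does B&B need as $T$ grows? When can a warm start remove the dependence on $T$? If reusing the tree is not enough, what should be reused instead?

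### A. Related Works

For a fixed horizon, the workload of a given B&B code can be certified by parametric programming [4]. The long-horizon behavior of mixed-integer optimal trajectories is studied in [5]. Neither approach yields a growth law for the search.

Exponential lower bounds for B&B go back to Jeroslow [6]. They are known for products of small problems [7], [8], for general disjunctions [9], [10], and for particular lot-sizing instances [11]. Outer approximation can likewise need exponentially many tangent planes [12]. These results concern specially chosen or random families of instances. Growth rates have been computed for an abstract model in which each branching has prescribed gains [13], and for sphere decoding with random data [14]. Dynamic programming and decision diagrams avoid tree search for certain structured quadratic problems [15], [16].

Our proofs adapt ideas from information theory and dynamics. We use the type-covering argument of rate–distortion theory [17] and the averaging argument behind the variational principle for entropy [18]. Lindenstrauss and Tsukamoto [19] related covering numbers of a dynamical system to rate–distortion functions in the limit of small distortion. Here the distortion allowed for a trajectory depends on its cost. Our splicing assumption is a form of Bowen's specification property [20]. The pruning rule of Section VI is related to Russian doll search [21] and to the bias term of sequential decoding [22].

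### B. Contribution

Under the assumptions of Section II, we express the workload in terms of the stationary operations $\mu$ of the system. Let $c(\mu)$ be the average cost of $\mu$, $c^*$ its minimum, and $\mathcal H(\mu)$ the entropy rate of the modes.

1. **The best possible B&B.** With arbitrary disjunctions and valid cuts in the model variables, the number of leaves grows at least at the rate
$$h=\sup_\mu R_\mu\big(c(\mu)-c^*\big),$$
where $R_\mu$ is a rate–distortion function. This is the exact rate if the optimal operations have zero mode entropy, or if the cost is quadratic and its output determines the mode. The version with a positive tolerance per stage needs neither condition.

2. **A dichotomy.** We have $h>0$ exactly when the cost of the *mean* of some stationary operation is below $c^*$. Otherwise, one valid cut bounds the optimum to within a constant independent of $T$.

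3. **Warm start by shifting.** The lower bound also applies to solvers that shift dual solutions in time. For chronological branching, the rule used in [1], we find the exact rate when the continuous relaxation has a positive gap per stage and can itself be spliced. It is the same with and without warm start.

4. **Warm start from the optimal value.** Given a bound on the cost of splicing, the previous optimal value yields an exact method whose rate is at most the mode entropy of the optimal operations. For a limit cycle this is zero.

To our knowledge, no such formulas were available for a general class of hybrid systems. They do not contradict [1], whose regulation setting has $h=0$. They show that its asymptotic conclusion cannot extend to systems with $h>0$.

### C. Article Organization

Section II states the problem, and Section III interprets B&B as lossy compression. Section IV presents the growth law. Sections V and VI analyze the two warm starts. Examples and conclusions follow in Sections VII and VIII. The longer proofs are in the appendices.

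### D. Notation

We write $|\cdot|$ for Euclidean norm and for cardinality. Logarithms are natural. Entropy and mutual information are $H$ and $I$, and $H_2$ is the binary entropy function. Terms $o(1)$ vanish as $T\to\infty$ for a fixed system, uniformly in the initial state.

## II. Hybrid Model Predictive Control

We introduce the control problem, our controllability assumption, and the stationary objects in which the results are expressed.

### A. The Optimal Control Problem

Consider the mixed logical dynamical system
$$x_{t+1}=Ax_t+Bu_t,\qquad z_t:=(x_t,u_t)\in\mathcal D,\qquad v_t:=Vu_t\in\{0,1\}^m. \tag{1}$$
The matrix $V$ selects the binary inputs, and we call $v_t$ the *mode*. The set $\mathcal D$ is compact and convex. Its points satisfy $Vu\in[0,1]^m$, and both $x$ and $Ax+Bu$ lie in a compact set $\mathcal X$. The subset $\mathcal Z\subseteq\mathcal D$ on which $Vu$ is binary is assumed nonempty. We do not require $\mathcal D$ to contain the origin.

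A *trajectory* is a sequence $z=(z_0,\dots,z_{T-1})$ that satisfies (1). A *relaxed trajectory* need not satisfy the integrality condition. Given the current state $x\in\mathcal X$, the controller computes
$$\theta_T(x):=\min\Big\{J(z):=\sum_{t=0}^{T-1}\ell(z_t)\ \Big|\ z\text{ is a trajectory with }x_0=x\Big\}. \tag{2}$$
Model errors may move the next measured state anywhere in $\mathcal X$.

The stage cost $\ell$ is a finite convex function, and $\Lambda>0$ bounds its subgradients on $\mathcal D$. We call it *quadratic* if $\ell(z)=|y|^2$ for an *output* $y:=Cz-r$. General convex costs let us also treat strengthened models, such as perspective reformulations [23], whose cost agrees with $|y|^2$ only on $\mathcal Z$.

### B. Splicing of Trajectories

**Assumption 1.** There is $\kappa>0$ with the following property. Let $x\in\mathcal X$, and let $\zeta$ be the concatenation of any $k\ge1$ trajectories. Then some trajectory $z$ from $x$, of the same length as $\zeta$, satisfies $\sum_t|z_t-\zeta_t|\le\kappa k$.

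We set $K:=\kappa\Lambda$. This bounds the cost of one splice.

**Proposition 1.** Assumption 1 holds, both for trajectories and for relaxed trajectories, in each of these cases:

1. for some $L\ge1$, any state in $\mathcal X$ can be steered to any state in $\mathcal X$ by a trajectory of exactly $L$ stages;
2. $A$ is Schur stable and $\mathcal D=\mathcal X\times\mathcal U$.

*Proof.* In the first case, start by steering in $L$ stages to the state that $\zeta$ has $L$ stages later, truncating at the end of the horizon. Follow $\zeta$ until a new piece begins, and repeat. At most $kL$ stages differ from $\zeta$, so $\kappa\ge L\operatorname{diam}\mathcal D$ suffices.

In the second case, apply the inputs of $\zeta$. The state error evolves under $A$, apart from $k$ jumps of size at most $\operatorname{diam}\mathcal X$. Hence $\kappa\ge\operatorname{diam}\mathcal X\sum_{t\ge0}\|A^t\|$ suffices. ∎

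### C. Stationary Operations

A *stationary operation* is a shift-invariant probability law $\mu$ on infinite trajectories. A limit cycle with a uniformly random phase is an example. We write $\mu_L$ for the law of the first $L$ stages, and define
$$c(\mu):=\mathbb E_\mu\ell(z_0),\qquad \mathcal H(\mu):=\inf_L\tfrac1LH(v_0,\dots,v_{L-1}).$$

We will repeatedly use the following standard construction, which we call *averaging*. Let $\nu_n$ be laws on trajectories of lengths $n\to\infty$. Let $\bar\nu_{n,L}$ be the law of a window of $L$ stages with a uniformly random start. By compactness and a diagonal argument, along a subsequence $\bar\nu_{n,L}$ converges weakly for every $L$. Moving the window by one stage changes its law by $O(1/n)$ in total variation. The limits are therefore the marginals $\mu_L$ of a stationary operation.

Under Assumption 1 there are arbitrarily long trajectories. The stationary operations thus form a nonempty, convex, and weakly compact set. We let
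$$c^*:=\min_\mu c(\mu),\qquad s:=\sup\{\mathcal H(\mu)\mid c(\mu)=c^*\},$$
and call $\mu$ *optimal* if $c(\mu)=c^*$. If all optimal operations are supported on finitely many limit cycles, then $s=0$.

**Lemma 1.** Let Assumption 1 hold. Every trajectory of length $T$ has $J(z)\ge c^*T-K$, and $|\theta_T(x)-c^*T|\le K$ for all $x\in\mathcal X$. The same holds for any $\Lambda$-Lipschitz stage cost on $\mathcal D$, with its own optimal average.

*Proof.* Splicing $k$ copies of $z$ gives a trajectory of cost at most $k(J(z)+K)$. Averaging as $k\to\infty$ yields $c^*\le(J(z)+K)/T$. Under an optimal $\mu$ we have $\mathbb EJ=c^*T$, so some trajectory costs at most $c^*T$. Splicing it to $x$ adds at most $K$. ∎

Let $W_n(\gamma)$ be the number of mode sequences of length $n$ that belong to a trajectory of cost at most $\gamma n$, from any initial state.

**Lemma 2.** Suppose that, along a sequence $n\to\infty$, we have $\gamma_n\to\gamma$ and $\frac1n\log W_n(\gamma_n)\to\sigma\ge0$. Then some stationary operation has $c(\mu)\le\gamma$ and $\mathcal H(\mu)\ge\sigma$.

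*Proof.* Pick one such trajectory for each mode sequence, and let $\nu_n$ be uniform on these. Averaging gives $\mu$ with $c(\mu)\le\gamma$. Cut the horizon into blocks of length $L$ at each of the $L$ possible offsets. Subadditivity and concavity of entropy give
$$\log W_n(\gamma_n)\le\tfrac nL\,H_{\bar\nu_{n,L}}(v_0,\dots,v_{L-1})+2Lm\log2.$$
Divide by $n$, let $n\to\infty$, and take the infimum over $L$. ∎

## III. Branch and Bound as Lossy Compression

Following [1], we view the result of a B&B search as a cover equipped with dual bounds. We enlarge the admissible sets so that the analysis does not depend on the branching rule.

### A. Certificates

An *$\varepsilon$-certificate* for (2) is a finite family of convex subsets of $\mathcal D^T$ such that:

- every trajectory from $x$ belongs to one of the sets;
- $J\ge\theta_T(x)-\varepsilon$ on each set.

We denote the smallest size of such a family by $N_T(x,\varepsilon)$. Fixing all the modes shows that $N_T(x,0)\le2^{mT}$.

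The leaf relaxations of a completed B&B search form a certificate. This remains true with arbitrary convex disjunctions, on binary or continuous variables, and with any cuts that are valid for the trajectories in a node. Infeasible leaves are not counted, nor is the work of finding cuts. A region removed by reduced-cost fixing counts as a leaf.

The definition does not cover dominance rules, merging of nodes, or cuts in variables outside the model, such as the accumulated cost.

### B. Dual Vectors and Distortion

Let $\mathcal W$ be the convex hull of the affine functions that support $\ell$ at points of $\mathcal D$. This set is compact, its elements are $\Lambda$-Lipschitz, and $\ell=\max_{w\in\mathcal W}w$ on $\mathcal D$. A *dual vector* is a sequence $w\in\mathcal W^T$. It gives the bound
$$w(z):=\sum_tw_t(z_t)\le J(z).$$

**Lemma 3.** $N_T(x,\varepsilon)$ is the least number of dual vectors such that every trajectory $z$ from $x$ satisfies, for one of them,
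$$J(z)-w(z)\le J(z)-\theta_T(x)+\varepsilon. \tag{3}$$

*Proof.* Condition (3) says that $w(z)\ge\theta_T(x)-\varepsilon$. Such halfspaces, intersected with $\mathcal D^T$, form a certificate. Conversely, let $\mathcal C$ be the closure of a nonempty set in a certificate. The minimax theorem gives
$$\max_{w\in\mathcal W^T}\min_{z\in\mathcal C}w(z)=\min_{z\in\mathcal C}J(z)\ge\theta_T(x)-\varepsilon,$$
so one dual vector serves all of $\mathcal C$. ∎

We call the left side of (3) the *distortion*. For a quadratic cost, every element of $\mathcal W$ is dominated by a tangent plane at some output $\hat y$, and the distortion becomes $\sum_t|y_t-\hat y_t|^2$. A certificate is then a codebook that reproduces every feasible output signal with a squared error no larger than its suboptimality plus $\varepsilon$.

This leads to Shannon's rate–distortion function. For $\Delta>0$, let
$$R_\mu(\Delta):=\inf\Big\{\tfrac1LI(z;w)\ \Big|\ z\sim\mu_L,\ \ \mathbb E[J(z)-w(z)]\le L\Delta\Big\}. \tag{4}$$
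The infimum is over all $L\ge1$ and all random $w\in\mathcal W^L$ that take finitely many values. The function $R_\mu$ is finite and nonincreasing. It is convex by time sharing [17], and hence continuous for $\Delta>0$. We define $R_\mu(0)$ as its limit from the right.

## IV. Growth Rate of the Smallest Certificate

For $\delta\ge0$, define
$$h(\delta):=\sup_\mu R_\mu\big(c(\mu)-c^*+\delta\big),\qquad h:=h(0). \tag{5}$$
Exchanging two suprema shows that $h(\delta)\uparrow h$ as $\delta\downarrow0$. We first show that (5) is the growth rate of B&B, and then determine when it is positive.

### A. The Growth Law

**Theorem 1.** Let Assumption 1 hold and let $\delta>0$. Then
$$N_T(x,\delta T)=e^{(h(\delta)+o(1))T}.$$

*Proof.* See Appendix A. ∎

**Theorem 2.** Let Assumption 1 hold and let $0\le\varepsilon_T=o(T)$. Then
$$e^{(h-o(1))T}\le N_T(x,\varepsilon_T)\le e^{(\max\{h,s\}+o(1))T}.$$
Any rate above $\max\{h,s\}$ is achieved by an exact B&B that applies one fixed linear disjunction, independent of $x$ and $T$, to consecutive blocks of stages. The two rates coincide if $s=0$. They also coincide if the cost is quadratic and $y$ determines $v$ on $\mathcal Z$.

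*Proof.* See Appendix B. ∎

The last condition holds, for instance, for the usual separable cost with a positive definite input weight.

Formula (5) describes a competition. Operations with more varied switching are harder to describe, but if they are also more expensive they may be described more coarsely. The rate can therefore be set by suboptimal operations, even when the optimal one is a simple cycle.

### B. When the Rate Is Positive

Define the *averaging gap*
$$g:=c^*-\min_\mu\ell(\mathbb E_\mu z_0).$$
It is nonnegative by Jensen's inequality. Let $d:=\operatorname{diam}\mathcal D$.

**Theorem 3.** Let Assumption 1 hold. If $\delta\ge g$, then $h(\delta)=0$. If $\delta\ge0$ and $a:=g-\delta>0$, then
$$h(\delta)\ge\frac{a^3}{2\Lambda^2d^2(a+2K)}. \tag{6}$$
Moreover, $N_T(x,gT+2K)=1$ for all $x$ and $T$.

*Proof.* The means $\mathbb E_\mu z_0$ form a compact convex set. By the minimax theorem, some $\bar w\in\mathcal W$ has $\mathbb E_\mu\bar w(z_0)\ge c^*-g$ for every $\mu$. Using this constant in (4) gives $h(\delta)=0$ for $\delta\ge g$. By Lemma 1, the cut
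$$\sum_t\bar w(z_t)\ge(c^*-g)T-K$$
is valid for all trajectories. It implies $J\ge\theta_T(x)-gT-2K$, which proves the last claim.

For (6), it suffices to treat $\delta>0$ and pass to the limit. Take $\mu$ with $\ell(\mathbb E_\mu z_0)=c^*-g$. Set $L:=\lceil2K/a\rceil$ and $T:=kL$. Let $\zeta$ consist of $k$ independent blocks with law $\mu_L$.

Consider the dual vectors of a smallest $\delta T$-certificate. Each realization of $\zeta$ can be spliced into a trajectory from $x$, so one of these vectors satisfies
$$w(\zeta)\ge\theta_T(x)-\delta T-kK\ge(c^*-g)T+aT/2-K. \tag{7}$$

Now fix $w$. The variable $w(\zeta)$ is a sum of $k$ independent terms, each in an interval of length $L\Lambda d$. Since each $w_t$ is affine and below $\ell$, its mean is at most $(c^*-g)T$. By Hoeffding's inequality, (7) has probability at most
$$\exp\Big(-\frac{(1-o(1))\,k\,a^2}{2\Lambda^2d^2}\Big).$$
By the union bound, the number of dual vectors is at least the reciprocal of this quantity. Theorem 1 and $L\le(a+2K)/a$ give (6). ∎

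Thus, for any fixed tolerance $\varepsilon\ge2K$, the smallest certificate has either one set or exponentially many. The second case is easy to recognize.

**Corollary 1.** Let Assumption 1 hold and let $\mu$ be optimal.

1. If the cost is quadratic, then $g\ge\mathbb E_\mu|y_0-\mathbb E_\mu y_0|^2$. Hence $h>0$ unless the output is constant under $\mu$.
2. If $\ell$ is any convex function equal to $|y|^2$ on $\mathcal Z$, then $g\ge\mathbb E_\mu|y_0-\mathbb E_\mu[y_0\mid v_0]|^2$. Hence $h>0$ unless, under $\mu$, the output is a function of the current mode.

*Proof.* In the first case, $g\ge\mathbb E|y_0|^2-|\mathbb Ey_0|^2$. In the second, $\mathbb E[z_0\mid v_0]$ lies in $\mathcal Z$. Jensen's inequality gives
$$\ell(\mathbb Ez_0)\le\mathbb E\,\ell(\mathbb E[z_0\mid v_0])=\mathbb E\big|\mathbb E[y_0\mid v_0]\big|^2.$$
Subtract this from $c^*=\mathbb E|y_0|^2$. ∎

In particular, suppose that an optimal limit cycle uses the same mode at two different outputs. Then no convexification of the stage cost removes the exponential growth, even with the convex hull of all trajectories available for free.

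If $\ell$ is linear, then $g=0$, because the optimal bound is itself a valid cut. For such costs the relevant result is Theorem 4 below.

## V. Warm Start by Shifting

We now consider the closed loop. Let $x_\tau\in\mathcal X$ be the state at time $\tau$, and let $S_\tau$ be the number of subproblems solved at that time. The tolerance $\varepsilon\ge0$ is fixed.

### A. Shifted Dual Solutions

Suppose that each subproblem produces one sequence $(w_0,\dots,w_{T-1})$ of affine minorants of $\ell$. At each later time step this sequence is *shifted*: its first entry is dropped and a fixed minorant $w^\circ$ is appended. We call a solver *shift based* if its final bounds rest on these sequences. That is, every trajectory from $x_\tau$ has $w(z)\ge\theta_T(x_\tau)-\varepsilon$ for a new sequence, a shifted one, or $(w^\circ,\dots,w^\circ)$.

The method of [1] is shift based for any branching rule. Its multipliers $\rho$ and $\sigma$ define tangent planes of the quadratic cost. By weak duality, the bound of a leaf is at most the value of these planes at any trajectory in the leaf. Lemma 1 of [1] is the shift above, with $w^\circ=0$.

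**Corollary 2.** Let Assumption 1 hold. For every shift-based solver, every sequence of states in $\mathcal X$, and every $\tau\ge T$,
$$S_{\tau-T+1}+\dots+S_\tau\ge N_T(x_\tau,\varepsilon)-1.$$
If $g>0$, the average number of subproblems per step over this window is at least $e^{(h-o(1))T}$, with $h>0$.

*Proof.* After $T$ shifts, every sequence equals $(w^\circ,\dots,w^\circ)$. At most $1+S_{\tau-T+1}+\dots+S_\tau$ distinct sequences are therefore available at time $\tau$. Their halfspaces form a certificate. Apply Theorems 2 and 3. ∎

The bound holds even with a perfect model and with the optimal solution supplied in advance. When $s\le h$, the cold-started B&B of Theorem 2 comes arbitrarily close to this rate.

### B. Chronological Branching

A *chronological* B&B uses no cuts and always splits the first binary that is not yet fixed. Its nodes are prefixes of the mode sequence. The *value* of a node is the least cost of a relaxed trajectory from the current state with that prefix. A node is solved before it is split, and at most once per time step. The warm start of [1] keeps the subtree below the mode that was applied.

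Define the relaxed steady-state cost and its gap,
$$c_0:=\min\{\ell(z)\mid z\in\mathcal D,\ x=Ax+Bu\},\qquad g_0:=c^*-c_0.$$
The mean of any stationary operation, relaxed or not, is feasible for this convex program. Hence $g_0\ge g$, and $c_0$ is the optimal average cost of the relaxed system.

**Theorem 4.** Let Assumption 1 hold for trajectories and for relaxed trajectories, and suppose $g_0>0$. Define
$$h_{\rm chr}:=\sup_\mu\frac{g_0}{g_0+c(\mu)-c^*}\,\mathcal H(\mu). \tag{8}$$

1. A cold-started chronological B&B solves at least $e^{(h_{\rm chr}-o(1))T}$ subproblems at every step. A warm-started one does so on average over any $T$ consecutive steps.
2. If only nodes of value at most $\theta_T(x_\tau)$ are split, both solve at most $e^{(h_{\rm chr}+o(1))T}$ subproblems at every step.

*Proof.* See Appendix C. ∎

Best-first search meets the condition in the second statement if a solved node is returned to the queue and split only when it is selected again.

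In the language of compression, a chronological tree describes the first part of a mode sequence exactly and says nothing about the rest. The fraction in (8) is the relative length of the first part.

## VI. Warm Start from the Optimal Value

A convex relaxation can underestimate the cost of every unfixed stage, and these errors add up along the horizon. The previous solve contains the information needed to correct them. By Lemma 1, its optimal value $\theta':=\theta_T(x_{\tau-1})$ determines $c^*$ to within $K/T$, whatever the model error.

Assume that $K$ is known; any upper bound may be used in its place. Starting from the empty prefix, do the following for $t=1,\dots,T$:

1. Extend each retained prefix by each of the $2^m$ modes.
2. For each extension, compute the least cost of a $t$-stage trajectory from $x_\tau$ with these modes. This is one convex subproblem.
3. Retain the extension if this cost is at most $t\theta'/T+3K$.

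Return the best retained sequence of length $T$, and store its cost for the next time step. The very first problem may be solved by any exact method.

**Theorem 5.** Under Assumption 1, this procedure returns a global optimum of (2), for arbitrary $x_{\tau-1},x_\tau\in\mathcal X$. It solves at most $e^{(s+o(1))T}$ subproblems.

Suppose, in addition, that there are $p\ge1$, $a>0$, and $b\ge0$ such that every trajectory, of any length $n$, satisfies
$$J(z)\ge c^*n-b+a\,|\{t<n-p\mid v_{t+p}\ne v_t\}|. \tag{9}$$
Then the number of subproblems is $O(T^{1+(4K+b)/a})$.

*Proof.* Lemma 1 gives $|t\theta'/T-c^*t|\le K$. It also shows that the first $t$ stages of an optimal trajectory cost at most
$$(c^*T+K)-\big(c^*(T-t)-K\big)=c^*t+2K.$$
All prefixes of that trajectory are therefore retained, which proves optimality.

Every retained prefix costs at most $c^*t+4K$. There are at most $W_t(c^*+4K/t)$ of them, and Lemma 2 bounds this number by $e^{st+o(t)}$. Summing over $t$ gives the first count.

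Under (9), a retained prefix has at most $(4K+b)/a$ indices with $v_{t+p}\ne v_t$. It is determined by its first $p$ modes, these indices, and the corresponding new modes. This gives the second count. ∎

Condition (9) is a form of strict dissipativity with respect to a periodic orbit [24].

If $g>0$ and $s=0$, every shift-based solver needs exponentially many subproblems, while this procedure needs subexponentially many. The two facts are compatible because step 3 uses a bound on the cost of the integer tail, which does not come from a convex set in the model variables.

## VII. Examples

The first example evaluates all three rates. The second is the simplest model of a switched converter.

**Example 1.** Take no state, one binary input, and $\ell=(v-r)^2$ with $0<r<1/2$. Then $c^*=g=g_0=r^2$ and $s=0$. An operation with $\mathbb P(v_0=1)=p$ has $c(\mu)-c^*=p(1-2r)$. For a given $p$, independent modes maximize both $R_\mu$ and $\mathcal H$.

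For these, $R_\mu(q(1-q))=H_2(p)-H_2(q)$ when $0\le q\le\min\{p,1-p\}$. Indeed, the best reproduction is the posterior mean $\hat v$, whose distortion is $\mathbb E[\hat v(1-\hat v)]$. The entropy $H_2(\hat v)$ is a concave increasing function of $\hat v(1-\hat v)$, so it is optimal to have $\hat v\in\{q,1-q\}$. Hence
$$h=\max_q\Big[H_2\Big(\frac{q(1-q)}{1-2r}\Big)-H_2(q)\Big],$$
over $q\in[0,1/2]$ with $q(1-q)\le1-2r$. By Gibbs' inequality, $\lambda:=e^{h_{\rm chr}}$ solves
$$\lambda^{-1}+\lambda^{-(1-r)^2/r^2}=1,$$
which recovers the growth ratio of [13].

For $r=1/3$, the growth factors per stage are:

| Method | Growth factor |
|---|---|
| Enumeration | $2$ |
| Chronological B&B, cold or warm | $\approx1.38$ |
| Best B&B, cold or shift based | $\approx1.30$ |
| Warm start from the optimal value | $1$ |

Here, replacing $v^2$ by $v$ would close the gap. The next example has set points for which no such change of the stage cost helps.

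**Example 2.** Let $x_{t+1}=(x_t+v_t)/2$ on $\mathcal X=[0,1]$, with $\ell=(x-r)^2$ and $0<r<1$. Proposition 1 applies. Mixtures of the equilibria $0$ and $1$ have every mean in $[0,1]$, but no trajectory stays at $r$. Hence $g=c^*>0$.

In a stationary operation, the past modes are the binary digits of the state, whose law is invariant under the doubling map. Jenkinson [25] proved that, among such laws with a given mean, the Sturmian one uniquely minimizes the integral of any strictly convex function. Sturmian laws have zero entropy, so $s=0$. Thus, for *every* set point $r\in(0,1)$, shift-based solvers need exponentially many subproblems and the procedure of Section VI needs subexponentially many.

Now take $r=1/4$. If the state is a function of the current mode, the operation is either a mixture of the two equilibria or the cycle $\{1/3,2/3\}$. These cost at least $1/16$, whereas the cycle $\{4/7,2/7,1/7\}$ costs $13/336$. By Corollary 1, $h>0$ for every convex stage cost that agrees with $\ell$ on $\mathcal Z$.

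## VIII. Conclusions

For time-invariant hybrid systems whose trajectories can be spliced, a B&B certificate is a lossy code for the feasible trajectories. Its least size obeys a rate–distortion law, and it is exponential at every sublinear tolerance exactly when the averaging gap is positive. Shifting trees and dual solutions does not lower this rate. When the optimal operations have zero mode entropy, reusing the previous optimal value removes the exponential growth.

The results are asymptotic, and the constants in Theorem 5 may be large. We have not treated time-varying data or terminal ingredients. When $s>h$, Theorem 2 only brackets the rate for exact optimality.

## Appendix A: Proof of Theorem 1

For $\gamma<c^*$, let $M_n(\gamma)$ be the least number of vectors in $\mathcal W^n$ such that every trajectory of length $n$, from any state, has $w(z)\ge\gamma n$ for one of them.

**Step 1: existence of the rate.** For large $n$, Lemma 1 shows that the open sets $\{z\mid w(z)>\gamma n\}$ cover the compact set of trajectories. Hence $M_n(\gamma)$ is finite. Concatenating dual vectors gives
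$$M_{n+n'}(\gamma)\le M_n(\gamma)M_{n'}(\gamma),\qquad M_{2n}\big(\tfrac{\gamma+\gamma'}2\big)\le M_n(\gamma)M_n(\gamma').$$
By Fekete's lemma, $\eta(\gamma):=\lim\frac1n\log M_n(\gamma)$ exists. It is finite, nondecreasing, and midpoint convex, and therefore continuous for $\gamma<c^*$.

From now on let $\gamma:=c^*-\delta$. Lemmas 1 and 3 give, for large $T$,
$$M_T(\gamma-2K/T)\le N_T(x,\delta T)\le M_T(\gamma+K/T).$$
For the first inequality, splice an arbitrary trajectory to $x$, which changes each $w(z)$ by at most $K$. It follows that $N_T(x,\delta T)=e^{(\eta(\gamma)+o(1))T}$.

It remains to prove $\eta(\gamma)=h(\delta)$. For $\Delta=c(\mu)-c^*+\delta$, the constraint in (4) reads $\mathbb Ew(z)\ge\gamma L$. Assigning to each trajectory a vector that covers it satisfies this constraint, with $I(z;w)\le\log M_L(\gamma)$. Hence $h(\delta)\le\eta(\gamma)$. The next two steps prove the reverse inequality.

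**Step 2: from information to covering.** A *channel* $P$ is a conditional law of $w$ given $z$, with a finite set of outputs. Write $I(\nu,P)$ for its mutual information when $z\sim\nu$. For $\gamma'<\gamma$, define
$$\rho_n(\gamma'):=\sup_\nu\ \inf\{I(\nu,P)\mid\mathbb Ew(z)\ge\gamma'n\},$$
where $\nu$ ranges over laws on trajectories of length $n$. We claim that, for all $n$ and $a>0$,
$$\eta(\gamma'-3a)\le\rho_n(\gamma')/n. \tag{10}$$

Assume that $\rho:=\rho_n(\gamma')$ is finite, and fix $b>0$. Choose a finite set $\mathcal A$ of trajectories that approximates every trajectory of length $n$ to within $na/\Lambda$ in the norm $\sum_t|\cdot|$. Each law $\nu$ on $\mathcal A$ has a channel with
$$I(\nu,P)<\rho+b,\qquad\mathbb Ew(z)>(\gamma'-a)n.$$
These inequalities persist near $\nu$, so finitely many channels serve all laws on $\mathcal A$.

Take a word $\alpha\in\mathcal A^k$ with empirical law $\nu$. Let $P$ be the channel assigned to $\nu$, and let $\bar P$ be the resulting output law. Draw $w^i\sim P(\cdot\mid\alpha^i)$ independently, and consider the event
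$$\sum_{i=1}^k\log\frac{P(w^i\mid\alpha^i)}{\bar P(w^i)}\le k(\rho+2b),\qquad\sum_{i=1}^kw^i(\alpha^i)\ge kn(\gamma'-2a). \tag{11}$$
The two sums have means $kI(\nu,P)$ and $k\,\mathbb Ew(z)$. The terms of the second are bounded. The terms of the first are bounded below by a constant and above by $\log k$, since $\nu(\alpha^i)\ge1/k$. By Chebyshev's inequality, (11) has probability at least $1/2$ for large $k$, uniformly in $\alpha$.

By its first inequality, the event (11) then has probability at least $\frac12e^{-k(\rho+2b)}$ under the product law $\bar P^k$. Draw
$$\big\lceil2e^{k(\rho+2b)}(k\log|\mathcal A|+1)\big\rceil$$
independent samples from $\bar P^k$. By the union bound, with positive probability every word of empirical law $\nu$ satisfies (11) for one of them.

There are at most $(k+1)^{|\mathcal A|}$ empirical laws. The samples for all of them cover every trajectory of length $kn$ at level $\gamma'-3a$. Letting $k\to\infty$ and then $b\to0$ proves (10).

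**Step 3: reduction to stationary laws.** We claim that
$$\limsup_n\rho_n(\gamma')/n\le h(\delta)\qquad\text{for all }\gamma'<\gamma. \tag{12}$$
Otherwise, there are $b>0$ and laws $\nu_n$, with $n\to\infty$, for which every channel with $\mathbb Ew(z)\ge\gamma'n$ has information above $n(h(\delta)+b)$. Let $\mu$ be obtained from these laws by averaging. By (5), there are a length $L$ and a channel $P$ such that, under $\mu_L$,
$$I(\mu_L,P)<L(h(\delta)+b),\qquad\mathbb Ew(z)>\gamma'L. \tag{13}$$

We may assume that $P(\cdot\mid z)$ is continuous in $z$. Indeed, continuous maps into the probability simplex are dense in $L^1(\mu_L)$ among all such maps. Both quantities in (13) are continuous in this norm, because
$$I(\nu,P)=H\Big(\int P(\cdot\mid z)\,d\nu\Big)-\int H\big(P(\cdot\mid z)\big)\,d\nu.$$
For a continuous $P$, the same formula shows that $I(\nu,P)$ is weakly continuous and concave in $\nu$.

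Build a channel for length $n$ as follows. Choose an offset $j\in\{0,\dots,L-1\}$ uniformly and independently of $z$. Apply $P$ independently to each complete block that starts at a time congruent to $j$ modulo $L$. Use a fixed element of $\mathcal W$ on the fewer than $2L$ remaining stages.

Given $j$, the mutual information is at most the sum over the blocks. Averaging over $j$ and using concavity, we obtain
$$I(z;w)\le I(z;w\mid j)\le\frac{n-L+1}{L}\,I(\bar\nu_{n,L},P).$$
Similarly, $\mathbb Ew(z)$ equals $(n-L+1)/L$ times the one-block expectation under $\bar\nu_{n,L}$, up to $O(L)$. Since $\bar\nu_{n,L}\to\mu_L$, the strict inequalities (13) contradict the choice of $\nu_n$ for large $n$. This proves (12).

Finally, (10), (12), and the continuity of $\eta$ give $\eta(\gamma)\le h(\delta)$. ∎

## Appendix B: Proof of Theorem 2

The lower bound follows from Theorem 1, since $\varepsilon_T\le\delta T$ for any fixed $\delta>0$ and large $T$. For the upper bound it suffices to treat $\varepsilon_T=0$.

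**Step 1: choice of constants.** Fix $a>0$. By Lemma 2, there is $b>0$ such that $W_L(c^*+b)\le e^{(s+a)L}$ for all large $L$. Choose a finite set $\mathcal F\subset\mathcal W$ such that $\max_{w\in\mathcal F}w\ge\ell-b/4$ on $\mathcal D$. Choose an integer $q\ge1$ with $|\mathcal F|^{1/q}\le e^a$, and set $\delta:=b/(8q)$.

Let $L$ be a large multiple of $q$ with $\delta L>3K$. By Appendix A, we may assume $M_L(c^*-\delta)\le e^{(h+a)L}$.

**Step 2: the disjunction.** Start from a family that attains $M_L(c^*-\delta)$, and divide the $L$ stages into $q$ equal parts. Add every vector obtained by replacing the entries in one part with elements of $\mathcal F$. The resulting family $\mathcal G$ has at most $e^{(h+a)L}(1+qe^{aL})$ elements.

Let $z$ be a trajectory of length $L$ with $J(z)>(c^*+b)L$. We claim that
$$w(z)\ge(c^*+\delta)L\quad\text{for some }w\in\mathcal G. \tag{14}$$
Some vector of the initial family has $w(z)\ge(c^*-\delta)L$. If it fails (14), its distortion exceeds $bL/2$, so one part has distortion above $bL/(2q)$. Replacing that part reduces its distortion to at most $bL/(4q)$. The gain is at least $bL/(4q)=2\delta L$, which proves the claim.

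Every trajectory of length $L$ therefore either has one of the mode sequences counted by $W_L(c^*+b)$, or satisfies one of the inequalities (14). This is a valid linear disjunction. For large $L$, it has at most $e^{(\max\{h,s\}+3a)L}$ terms.

**Step 3: the tree.** Apply the disjunction to each of the $\lfloor T/L\rfloor$ blocks, and enumerate the modes of the remaining stages. This gives at most $2^{mL}e^{(\max\{h,s\}+3a)T}$ leaves.

Consider a relaxed trajectory in a leaf that uses (14) in $j\ge1$ blocks. Its other stages form at most $j+1$ intervals with fixed modes, and each of these is a trajectory. By Lemma 1,
$$J(z)\ge c^*T+j\delta L-(j+1)K>c^*T+K\ge\theta_T(x).$$
A leaf with $j=0$ contains only trajectories from $x$. Thus the leaves form an exact certificate, and the best leaf with $j=0$ contains an optimal solution. Since $a$ is arbitrary, the upper bound follows.

**Step 4: comparison of $s$ and $h$.** Suppose that the cost is quadratic and that $y$ determines $v$. The output sets of different modes are compact and disjoint, so they are at distance at least $2\omega$ for some $\omega>0$. From a reproduction with mean squared error $\Delta$ per stage, the nearest set recovers the mode with average error probability at most $\pi:=\Delta/\omega^2$. For $\pi\le1/2$, Fano's inequality gives
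$$R_\mu(\Delta)\ge\mathcal H(\mu)-H_2(\pi)-\pi m\log2.$$
Hence $R_\mu(0)\ge\mathcal H(\mu)$. Taking the supremum over optimal $\mu$ gives $h\ge s$. ∎

## Appendix C: Proof of Theorem 4

We take $\kappa$ large enough for both the system and its relaxation. Lemma 1 then applies to relaxed trajectories, with $c_0$ in place of $c^*$.

**Step 1: many nodes must be split.** Fix $\mu$ and $a>0$. Concatenate $k$ independent blocks with law $\mu_L$, and let $t:=kL$. By the law of large numbers, for large $k$ the following two properties hold together with probability at least $1/2$:

- the cost is at most $(c(\mu)+a)t$;
- the realized mode sequence has probability at most $e^{-(\mathcal H(\mu)-a)t}$.

Hence at least $\frac12e^{(\mathcal H(\mu)-a)t}$ mode sequences belong to concatenations with this cost bound.

Splice one concatenation for each sequence into a trajectory from $x$. This adds at most $kK$ to the cost and changes the mode in at most $\kappa k$ stages. Choose $L$ so large that $K/L\le a$ and that at most $e^{at}$ sequences differ from a given one in at most $\kappa t/L$ stages. We obtain at least $\frac12e^{(\mathcal H(\mu)-2a)t}$ distinct prefixes. Each can be continued by a relaxed trajectory, so its value is at most
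$$(c(\mu)+2a)t+c_0(T-t)+K.$$

Let $t$ be the largest multiple of $L$ such that
$$(c(\mu)+2a-c_0)\,t<g_0T-2K-\varepsilon.$$
Then $t<T$, and the value is below $c^*T-K-\varepsilon\le\theta_T(x)-\varepsilon$. Neither these prefixes nor their ancestors can be leaves of a completed search. Letting $a\to0$ and taking the supremum over $\mu$, we find that the final tree has at least $e^{(h_{\rm chr}-o(1))T}$ internal nodes.

**Step 2: few nodes have value at most $\theta_T(x)$.** Suppose that such a node fixes $t$ complete stages. The remaining stages cost at least $c_0(T-t)-K$. Its first $t$ modes therefore belong to a trajectory of cost at most $c_0t+g_0T+2K$. Each such mode sequence accounts for at most $2^m$ nodes.

For each $T$, take the $t$ with the most such sequences. Pass to a subsequence along which their growth rate attains its upper limit and $t/T\to\lambda$. If $\lambda=0$, this rate is zero. Otherwise, Lemma 2 gives a $\mu$ with $c(\mu)\le c_0+g_0/\lambda$ such that the rate is at most
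$$\lambda\,\mathcal H(\mu)\le\frac{g_0}{c(\mu)-c_0}\,\mathcal H(\mu)\le h_{\rm chr}.$$
Thus at most $e^{(h_{\rm chr}+o(1))T}$ nodes have value at most $\theta_T(x)$.

**Step 3: cold and warm start.** For a cold start, Steps 1 and 2 give the two statements directly.

With a warm start, every internal node present at time $\tau$ splits a binary of an absolute stage no earlier than $\tau$. It was therefore split during one of the last $T$ time steps, after a subproblem was solved. Step 1 gives the lower bound on the sum of these $T$ workloads.

Under the condition of the second statement, Step 2 bounds the number of splits at each time step. The tree then has at most $1+2Te^{(h_{\rm chr}+o(1))T}$ nodes, and each is solved at most once per step. ∎
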